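# Classical Accuracy Is Quantized in Learning Parities of Quantum Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any function that is easy for quantum computers and hard on average for classical circuits yields a provable advantage of quantum machine learning (QML), through the task of learning a secret parity of its output bits. The known proof, however, only excludes classical predictors that are almost perfect, and leaves open what accuracy a classical competitor would score. Here we determine this accuracy when the secret is random and the party preparing the data may discard inputs. For every feature map, in every feature dimension, it is either 1/2 or a term of one universal sequence 1, 3/4, 11/16, 21/32, 41/64, … converging to 1/2. Every quantum advantage of this kind forces it down to 3/4 or less, and if one such advantage exists, all these lower values occur. We show which learners reach the optimal accuracy. We also prove that a classical learner can find the secret parameter exactly when the features are classically computable wherever they are nonzero.

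*Introduction.*— The first provable advantages of QML with classical data came from factoring and discrete logarithms [1,2]. Later work connected such advantages to general complexity assumptions [3,4,5]. In particular, Yamasaki, Isogai, and Murao [4] showed that any *quantumly advantageous function* $f$, meaning one in $\mathsf{HeurFBQP}\setminus(\mathsf{HeurFBPP/poly})$, can serve as a feature map. Their concepts are the parities $c_s(x)=s\cdot f(x)$. They also proposed a demonstration in which one party picks a secret $s$ and another learns it from data.

Such a demonstration would report a test accuracy, about which the existing theorem says little. The theorem allows a classical competitor to score $1-1/\mathrm{poly}(N)$, and this does happen when hard inputs are rare. The party preparing the data would naturally respond by discarding easy inputs. We ask how far this can push down the classical accuracy, with the feature map left unchanged.

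Impagliazzo's hardcore lemma [6] supplies a hard distribution for one concept at a time, whereas here one distribution must serve for exponentially many concepts. The closest result is in multiclass boosting. For a fixed finite set of labels, Brukhim et al. [7] and Bressan et al. [8] found thresholds, given by values of games on subsets of the labels, between which a guarantee can be boosted. That idea underlies our work and essentially covers constant feature dimension. In growing dimension, however, there are doubly exponentially many subsets, and a prediction for all concepts has exponential length. The thresholds might then fill an interval, and boosting might take exponential time.

In this work, we show that neither happens. The classical accuracy is confined to a single discrete sequence, independent of the dimension, and is determined by the lists of candidate features that classical circuits can produce. We then analyze the learners that reach this accuracy.

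Finally, we characterize when the parameter $s$ can be found classically, without any need to evaluate the hypothesis. Molteni, Marshall, and Dunjko [9] proved hardness of such identification tasks under conditions on the class and the learner, assuming that $\mathsf{BQP}$ lies outside low levels of the polynomial hierarchy. For the class of Ref. [4], with inputs that may be discarded, we give a necessary and sufficient condition that needs neither hypothesis.

*Formulation of the task.*— Let $f$ map inputs $x\sim\mathcal D$ to $\mathbb F_2^D$, where $D$ is polynomial in the problem size $N$. Party $A$ first chooses a *filter*, which keeps an input $x$ with probability $w(x)$ and keeps at least a fraction $\mu$ of the inputs overall. Then $A$ draws $s\in\mathbb F_2^D$ uniformly and labels the surviving inputs by $c_s$. Party $B$ is allowed resources polynomial in $N/\mu$. If $f\in\mathsf{HeurFBQP}$, the quantum learner of Ref. [4] has accuracy arbitrarily close to 1 under every filter.

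The *classical accuracy* $a(f)$ is the best accuracy, averaged over $s$, that polynomial-size classical hypotheses can guarantee against all filters. A hypothesis may depend arbitrarily on $s$ and on the filter. Thus $a(f)$ also bounds models that are trained quantumly and deployed classically [10]. We call $\beta(f)=2a(f)-1$ the *classical bias*.

Suppose a predictor knows $s$, and knows only that $f(x)$ belongs to a list $L$. The bias it can guarantee is

$$
\kappa(L)=\min_{p}\ \mathbb E_s\Big|\sum_{v\in L}p_v(-1)^{s\cdot v}\Big|, \tag{1}
$$

where $p$ ranges over probability distributions on $L$. For example, a random parity is constant on a two-element list half of the time, and such a list has value $1/2$. Let $\mathcal K$ be the set of values of all nonempty lists in all dimensions.

*Quantization of classical accuracy.*— Our main result says that classical hypotheses can do no better than computing a list and playing the game (1).

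**Theorem 1 (Quantization).** *The numbers $(1+\kappa)/2$ with $\kappa\in\mathcal K$ form a sequence of rationals*

$$
1>\tfrac34>\tfrac{11}{16}>\tfrac{21}{32}>\tfrac{41}{64}>\cdots\longrightarrow\tfrac12 . \tag{2}
$$

*For every $f$ and $\mathcal D$, the bias $\beta(f)$ is the largest $\kappa\in\mathcal K$ such that classical circuits can heuristically compute a list that contains $f(x)$ and has value at least $\kappa$. It is zero if there is no such $\kappa$. In particular, every quantumly advantageous function has $a(f)\le3/4$.*

*If a quantumly advantageous function exists, then each term of (2) below 1, as well as the limit $1/2$, is the classical accuracy of some quantumly advantageous function.*

Thus classical hypotheses that score 76% against all filters can be made almost perfect, and those that score 69% can be improved to 75%. The encoding of the features also matters. Suppose a quantum computation has four outcomes, and classical circuits cannot reliably rule out even one. Then the classical accuracy is $11/16$ with a one-hot encoding and $5/8$ with a two-bit encoding.

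*Learning and identification.*— Theorem 1 concerns the existence of hypotheses. We next ask who can find them from data, allowing all learners polynomial advice. Put $\rho_j=\binom{2j}{j}4^{-j}$, which belongs to $\mathcal K$.

**Theorem 2 (Learners).** *For $f\in\mathsf{HeurFBQP}$, the bias $\beta(f)$ is reached by a learner that uses a quantum computer only to compute the features of the training inputs. An entirely classical learner reaches $\beta(f)$ if $D=O(\log N)$. In any dimension, a classical learner reaches $4^{-j}$ if $\beta(f)>\rho_{j+1}$. The last bound is optimal for every $j\ge1$ if learning parity with noise (LPN) is hard and some quantumly computable bit has negligible classical bias.*

The first learner is of the restricted kind studied in Ref. [11]. For $j=1$ we obtain, under these assumptions, a single concept class with three different optimal accuracies: 1 with quantum training and evaluation, $3/4$ with quantum training only, and $5/8$ with no quantum computer.

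**Theorem 3 (Identification).** *Classical learners can find an approximately correct parameter $\tilde s$, for every filter and every $s$, if and only if classical circuits can heuristically compute a vector $C(x)$ with $f(x)\in\{0,C(x)\}$.*

Identification is therefore hard whenever $a(f)<3/4$. It is also hard for every quantumly advantageous function that never vanishes, and this can be arranged by appending the constant feature 1.

*Discussion and outlook.*— These results turn the inverse-polynomial gap of Ref. [4] into a gap of at least $1/4$ for the same concepts, and they describe all the larger gaps that are possible. Filtering is essential: without it, mixing in easy inputs moves the accuracy continuously.

The filters we construct are polynomial-size circuits acting on $(x,f(x))$, so a quantum party $A$ can apply them. They depend on the size bound of the classical competitor, and we prove their existence without claiming that they are easy to find. As in Ref. [4], hardness means hardness for infinitely many $N$. We leave open whether the accuracy of entirely classical learners is itself quantized when $D$ is superlogarithmic.

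## Methods

*Quantization.*— Suppose that hypotheses with bias noticeably above $t$ exist against every filter. Boosting gives, for most $x$, a bounded function of $s$ whose Fourier coefficient at $f(x)$ exceeds $t$. This function is assembled from exponentially many unrelated circuits. However, the Goldreich–Levin algorithm [12] finds its large coefficients using queries that do not depend on $x$, so only polynomially many circuits are needed.

The function itself certifies that the resulting list has value above $t$. By Parseval's identity the list has at most $t^{-2}$ elements, whatever the dimension. Only finitely many values are therefore possible, and the bias rounds up to the next one.

*Learners.*— A list and a label give a constant-degree equation in $s$. We linearize these equations as Arora and Ge do [13], and predict from their span without solving for $s$.

*Identification.*— On the inputs with $a\cdot f(x)=1$, the secrets $s$ and $s+a$ give opposite labels. Telling them apart yields a weak predictor, which boosting turns into a circuit for $f$ on those inputs. A consistency test then combines the circuits for different $a$.

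## Appendices

Appendix A fixes the definitions. Appendices B, C, and D prove Theorems 1, 2, and 3, respectively.

## Appendix A: Setting and definition

We suppress the index $N\ge2$. Inputs lie in $X=\{0,1\}^n$, and $n$ and $D$ are polynomially bounded in $N$. Padding recovers the convention $n=N$. Circuits are classical and nonuniform, and error parameters lie in $(0,1/2]$. We write $e_i$ for the standard basis vectors, $\chi_s(v)=(-1)^{s\cdot v}$, and $\hat g(v)=\mathbb E_s\,g(s)\chi_s(v)$.

**Definition 4 (Heuristic solvability).** A task is *heuristically solvable* if there is a constant $k$ such that, for all $N$ and $\mu$, a circuit of size $(N/\mu)^k$ solves it except with probability $\mu$ over the input.

Computing $f$ is heuristically solvable exactly when $(f,\mathcal D)\in\mathsf{HeurFBPP/poly}$: fix the coins in one direction, and use the circuit as advice in the other. Finitely many $N$ can always be handled by truth tables.

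Membership in $\mathsf{HeurFBQP}$ means that a quantum algorithm running in time $\mathrm{poly}(N,1/\mu,1/\nu)$ outputs $f(x)$ with probability at least $1-\nu$, for all but a $\mu$ fraction of the inputs.

**Definition 5 (Filters and classical bias).** A *filter* is a function $w:X\to[0,1]$ with positive *rate* $\mathbb E_{\mathcal D}w$. It induces the distribution $\mathcal D_w\propto w\mathcal D$. Its *size* is the least size of a circuit that computes $w(x)$, as a fraction, from $(x,f(x))$. With $h$ ranging over $\pm1$-valued circuits, set

$$
b(w,S)=\mathbb E_s\max_{\mathrm{size}(h)\le S}\ \mathbb E_{x\sim\mathcal D_w}\,h(x)\chi_s(f(x)),
$$

$$
\beta(f)=\sup_k\ \inf_{N,\mu}\ \inf_{w:\ \mathrm{rate}\ge\mu} b\big(w,(N/\mu)^k\big).
$$

If the rate is at least $\mu$, then $\mathcal D_w\le\mathcal D/\mu$. Hence any algorithm with error $\mu\epsilon$ under $\mathcal D$ has error at most $\epsilon$ under $\mathcal D_w$.

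**Definition 6 (Lists).** The value of a nonempty set $L\subseteq\mathbb F_2^d$ is given by (1) or, equivalently by the minimax theorem, by

$$
\kappa(L)=\max_{g:\mathbb F_2^d\to[-1,1]}\ \min_{v\in L}\hat g(v). \tag{3}
$$

For $t>0$, the function $f$ is *$t$-listable* if it is heuristically solvable to output a list $L_x\ni f(x)$ with $\kappa(L_x)\ge t$.

We also use the following lemma of Ref. [4].

**Lemma 7 (Span lemma).** *For independent, identically distributed vectors $y_1,\dots,y_{M+1}$ in $\mathbb F_2^d$, the last one lies outside the span of the others with probability at most $d/(M+1)$.*

This holds by symmetry, since at most $d$ of the vectors can lie outside the span of the rest.

## Appendix B: Quantization of classical accuracy

We first analyze the set $\mathcal K$. We then convert lists into hypotheses and hypotheses into lists, and finally realize every value.

### 1. Values of lists

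A *relation* of $L$ is a nonempty subset of even size whose sum is zero. A list has no relation exactly when it is affinely independent.

**Lemma 8 (Possible values).** *The value $\kappa(L)$ is rational, depends only on $|L|$ and the relations of $L$, and does not increase when points are added. It satisfies*

$$
|L|^{-1}\le\kappa(L)\le|L|^{-1/2}. \tag{4}
$$

*An affinely independent list of size $2j$ or $2j+1$ has value $\rho_j$. The set $\mathcal K$ is a decreasing sequence tending to zero that begins $1,\frac12,\frac38,\frac5{16},\frac9{32}$.*

*Proof.* Equation (3) is a linear program with rational data, and it shows monotonicity. The lower bound in (4) comes from $g(s)=|L|^{-1}\sum_{v\in L}\chi_s(v)$. The upper bound follows from $\sum_v\hat g(v)^2\le1$.

In (1), multiply all the signs $\chi_s(v)$ by one independent uniform sign. This does not affect the absolute value. The sign vector is now uniform among those whose product over every relation is $+1$, so only the relations matter. Each list size therefore gives finitely many values. By (4), $\mathcal K$ is infinite and has finitely many elements above any $t>0$.

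We next evaluate several lists. By convexity, $p$ can be taken invariant under all permutations that preserve the relations.

- For $\ell$ independent points, the value is the expected absolute value of the mean of $\ell$ independent signs, namely $\rho_{\lfloor\ell/2\rfloor}$. The numbers $\rho_0,\dots,\rho_4$ are $1,\frac12,\frac38,\frac5{16},\frac{35}{128}$.
- If the whole list is its only relation, the signs are conditioned on having product $+1$. For $\ell=4,6,8$, the values are respectively
$$
\frac{2\cdot4}{8\cdot4}=\frac14,\qquad \frac{2\cdot6+30\cdot2}{32\cdot6}=\frac38,\qquad \frac{2\cdot8+56\cdot4}{128\cdot8}=\frac{15}{64}.
$$
- For seven points whose only relation has size six, put weight $q$ on the seventh point. Its sign is independent of the others, so the objective is
$$
\tfrac1{16}\max\{1-q,\,q\}+\tfrac{15}{16}\max\{(1-q)/3,\,q\}.
$$
Its minimum is $9/32$, at $q=1/4$.

Now consider any list. It has no relation of size two, and if it has one of size four, its value is at most $1/4$. Suppose it has neither.

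If it has a relation of size six, then either it has exactly six points and value $3/8$, or we can adjoin a seventh point to that relation. These seven points have no second relation of size six, since two such relations would force two points to coincide. The value is then at most $9/32$.

If it has no relation of size six, then either it is independent of size at most seven, or it contains eight points of value $35/128$ or $15/64$. Both numbers are below $9/32$. ∎

### 2. From lists to hypotheses

**Lemma 9 (Prediction from a list).** *Let $f$ be $t$-listable. For all $N,\mu,\epsilon$, there is a circuit $H(x,s,r)$ of size $\mathrm{poly}(N/\mu\epsilon)$, where $r$ is a random variable with $O(1)$ values, such that every filter of rate at least $\mu$ satisfies*

$$
\mathbb E_{s,r}\ \mathbb E_{x\sim\mathcal D_w}\,H(x,s,r)\chi_s(f(x))\ge t-\epsilon .
$$

*In particular, $\beta(f)\ge t$.*

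*Proof.* Use a list circuit with error $\mu\epsilon/2$. A correct list $(v_1,\dots,v_\ell)$ has $\ell\le t^{-2}$. Replace an optimal $g$ in (3) by its conditional expectation given $(s\cdot v_1,\dots,s\cdot v_\ell)$, which preserves every $\hat g(v_i)$. The result is a table on $\ell$ bits, and it can be chosen to depend only on which subsets of the list sum to zero. Finitely many tables therefore suffice.

Let $r$ be uniform in $[-1,1]$. Output $+1$ if $g(s)>r$ and $-1$ otherwise. Only the position of $r$ among the finitely many table entries matters, and $\mathbb E_rH=g(s)$. An input with a correct list contributes $\hat g(f(x))\ge t$. The other inputs have probability at most $\epsilon/2$ under $\mathcal D_w$. ∎

### 3. From hypotheses to lists

We need two known tools, and we prove them in the forms used here. The first is the boosting argument behind Ref. [6].

**Lemma 10 (Boosting).** *Let $E\subseteq X$, let $\gamma,\mu\in(0,1)$, and let $\eta\in(\gamma\mu/2,\gamma\mu]$ be a power of two. Put $\varphi(z)=\min\{1,\max\{0,1-\eta z\}\}$. Associate to functions $m_1,\dots,m_T:X\to[-1,1]$ the filter*

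$$
w=\mathbf 1_E\cdot\varphi(m_1+\dots+m_T).
$$

*Start from $T=0$. While the rate of $w$ is at least $\mu$, append a function with $\mathbb E_{\mathcal D_w}m_{T+1}\ge\gamma$. Then at most $\eta^{-2}$ functions can be appended. Once the rate is below $\mu$,*

$$
\Pr_{\mathcal D}\Big[x\in E,\ \sum_i m_i(x)\le0\Big]<\mu .
$$

*Proof.* Let $\Phi(z)=\int_z^\infty\varphi\ge0$. Since $\varphi$ is $\eta$-Lipschitz, $\Phi(z+m)\le\Phi(z)-\varphi(z)m+\eta/2$ for $|m|\le1$. The potential $\mathbb E_{\mathcal D}[\mathbf 1_E\Phi(\sum_im_i)]$ starts at most at $1/(2\eta)$ and falls by at least $\gamma\mu-\eta/2\ge\eta/2$ per step. The last claim holds because $w=1$ on the event in question. ∎

The second tool is the Goldreich–Levin algorithm [12], with Rackoff's pairwise-independence proof.

**Lemma 11 (Nonadaptive decoding).** *For $t\ge0$ and $\gamma,\delta\in(0,1)$, there is a randomized algorithm with running time $\mathrm{poly}(D,1/\gamma,\log(1/\delta))$ that queries $g:\mathbb F_2^D\to[-1,1]$ at points determined by its coins alone. With probability at least $1-\delta$, it outputs a list containing every $v$ with $\hat g(v)\ge t+\gamma$ and no $v$ with $\hat g(v)\le t$.*

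*Proof.* Take the least $q$ with $2^q-1\ge2D/\gamma^2$, and let $r_J$ run over the nonempty subset sums of $q$ uniform vectors. Fix $v$ with $\hat g(v)\ge\gamma$. For each $i$, the variables $g(r_J+e_i)\chi_{r_J}(v)$ are pairwise independent with mean $(-1)^{v_i}\hat g(v)$. By Chebyshev's inequality, the signs of their averages give all bits of $v$ with probability at least $1/2$.

Try all $2^q$ possibilities for the inner products of $v$ with the $q$ vectors. There are at most $\gamma^{-2}$ targets $v$, so $O(\log(2/\gamma\delta))$ repetitions find them all. Finally, estimate the coefficients of all candidates to within $\gamma/3$ from one common batch of uniform queries. Keep the candidates whose estimate is at least $t+\gamma/2$. ∎

**Theorem 12 (A filter or a list).** *Let $1/\gamma$ be a positive integer, and let $t\ge0$ be a multiple of $\gamma$ with $t+4\gamma\le1$. There is a bound $Q=\mathrm{poly}(N,S,1/\mu,1/\gamma)$ such that, for all $N,S,\mu$, at least one of the following holds.*

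*(a) Some filter of rate at least $\mu$ and size at most $Q$ has $b(w,S)<t+4\gamma$.*

*(b) Some circuit of size at most $Q$ outputs a list $L_x\ni f(x)$ with $\kappa(L_x)>t$, except with probability $2\mu$ under $\mathcal D$.*

*Proof.* We take $Q$ to bound the sizes of all the filters and circuits built below, and we suppose that (a) fails. We first boost and then decode.

Run Lemma 10 with $E=X$ and advantage $\gamma/2$. In round $i$, the failure of (a) supplies circuits $(h_{i,s})_s$ of size at most $S$ whose average bias under the current filter is at least $t+4\gamma$. By Hoeffding's inequality and a union bound over $x$, there are $R=O(n/\gamma^2)$ secrets such that the average $z_i(x)$ of $h_{i,s}(x)\chi_s(f(x))$ over these secrets satisfies

$$
\big|z_i(x)-\mathbb E_s\,h_{i,s}(x)\chi_s(f(x))\big|\le\gamma\quad\text{for all }x. \tag{5}
$$

Append $m_i=(z_i-t-2\gamma)/2$. It takes values in $[-1,1]$ and has mean at least $\gamma/2$ under the current filter. Each $m_i$ is computed from $(x,f(x))$ with $R$ circuits of size $S$. There are $O((\gamma\mu)^{-2})$ rounds, so all the filters have polynomial size.

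The process ends with rate below $\mu$ after some $T\ge1$ rounds. Define

$$
g_x(s)=\frac1T\sum_{i=1}^Th_{i,s}(x)\in[-1,1].
$$

By Lemma 10 and (5), we have $\hat g_x(f(x))>t+\gamma$ outside a set of measure $\mu$.

Apply Lemma 11 to $g_x$ with $\delta=\mu$. By averaging, one choice of coins works for all $x$ outside a set of measure $\mu$. This choice fixes polynomially many queries $s$, independently of $x$. Hardwiring $h_{i,s}$ for these queries gives a polynomial-size circuit.

Outside the two exceptional sets, its list contains $f(x)$, and $\hat g_x>t$ on the whole list. Equation (3) then gives $\kappa(L_x)>t$. ∎

**Theorem 13 (Formula for the classical bias).** *The bias $\beta(f)$ equals the largest $\lambda\in\mathcal K$ for which $f$ is $\lambda$-listable, with $\lambda=0$ if there is none.*

*If $\lambda<1$, then for all $k$ and $\epsilon>0$ there is $k'$ with the following property. For infinitely many $N$, there are $\mu$ and a filter of rate at least $\mu$ and size at most $(N/\mu)^{k'}$ such that $b(w,(N/\mu)^k)<\lambda+\epsilon$.*

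*Proof.* The number $\lambda$ is well defined by Lemma 8. Lemma 9 gives $\beta(f)\ge\lambda$ when $\lambda>0$, and constant hypotheses give $\beta(f)\ge0$. This settles the case $\lambda=1$.

Otherwise, choose constants $t,\gamma$ as in Theorem 12 with $\lambda<t$ and $t+4\gamma\le\lambda+\epsilon$, and put $S=(N/\mu)^k$. Let $t'$ be the least element of $\mathcal K$ above $t$, which exists by Lemma 8. If (b) held for all $\mu$ at all but finitely many $N$, then $f$ would be $t'$-listable, contradicting $t'>\lambda$. Hence (a) holds for some $\mu$ at infinitely many $N$. As $k$ and $\epsilon$ were arbitrary, $\beta(f)\le\lambda$. ∎

Only singletons have value above $1/2$. Thus $\beta(f)=1$ for functions in $\mathsf{HeurFBPP/poly}$, and $\beta(f)\le1/2$ for all others. If $f$ is already hard at an inverse-polynomial error $2\mu(N)$, then Theorem 12 with $t=1/2$ gives filters of rate at least $\mu(N)$ and size $\mathrm{poly}(N)$ that hold the accuracy below $3/4+2\gamma$.

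The same sequence governs distribution-free learning, where $A$ may choose any distribution and hypotheses have size $N^k$. In that case, replace Lemma 10 by the minimax theorem. It gives a mixture of families $(h_s)_s$ with $\hat g_x(f(x))\ge t+4\gamma$ for every $x$. Sampling $O(n/\gamma^2)$ families loses at most $\gamma$ at every $x$, and Lemma 11 with $\delta=2^{-n-1}$ has coins that work for every $x$. The proof of Theorem 13 then applies to polynomial-size list circuits that never err.

### 4. Realization of every value

Let $u$ be a Boolean function. An *$m$-excluder with error $\delta$* receives independent inputs $x_1,\dots,x_m$ and outputs a string in $\{0,1\}^m$ that equals $(u(x_1),\dots,u(x_m))$ with probability at most $\delta$. The next lemma is an average-case form of an argument of Amir, Beigel, and Gasarch [14].

**Lemma 14 (Exclusion).** *For constant $m$, if $m$-exclusion is heuristically solvable, then so is computing $u$.*

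*Proof.* We show by induction that an excluder of size $S$ and error $\tau^{3^{m-1}}$ yields a circuit for $u$ of size $\mathrm{poly}(N,S,1/\tau)$ and error at most $3\tau$. For $m=1$, negate the output.

For $m\ge2$, put $\xi=\tau^{3^{m-2}}$, so that the error is $\xi^3$. Let $q(x_1)$ be the probability that the last $m-1$ output bits equal $(u(x_2),\dots,u(x_m))$. If $q(x_1)\le\xi$ for some $x_1$, fix that input and apply the induction hypothesis.

Otherwise, draw $\lceil\xi^{-2}\rceil$ tuples $(x_2,\dots,x_m)$ and store them with their values of $u$. Given $x_1$, look for a tuple on which the last $m-1$ output bits match, and negate the first output bit. There is no match with probability at most $e^{-1/\xi}\le\xi$. Some call to the excluder errs with probability at most $2\xi$. Fix the tuples by averaging. ∎

**Theorem 15 (Every value occurs).** *If a quantumly advantageous function exists, then every element of $(\mathcal K\setminus\{1\})\cup\{0\}$ is the classical bias of a quantumly advantageous function.*

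*Proof.* If $f$ is quantumly advantageous, then so is the Boolean function $(x,i)\mapsto f(x)_i$ with $i$ uniform. Indeed, computing it with error $\mu/D$ computes $f$ with error $\mu$. Let $u$ be any quantumly advantageous Boolean function.

Fix a list $L$ with $|L|\ge2$ and a surjection $\pi:\{0,1\}^m\to L$. For independent inputs $x_i$ and a uniform vector $z$, define

$$
F(z,x_1,\dots,x_m)=\big(z,\ \pi(u(x_1),\dots,u(x_m))\big). \tag{6}
$$

Here $z$ may have length $0$ or $N$; the latter choice is used in Appendix C. Clearly $F\in\mathsf{HeurFBQP}$. The list $\{z\}\times L$ has the same relations as $L$, so $\beta(F)\ge\kappa(L)$.

Suppose that $\beta(F)>\kappa(L)$. Theorem 13 gives lists of value above $\kappa(L)$ that contain $F$. By monotonicity, each such list omits some $(z,v)$ with $v\in L$. Outputting a string in $\pi^{-1}(v)$, with $z$ fixed by averaging, solves $m$-exclusion. This contradicts Lemma 14. Hence $\beta(F)=\kappa(L)<1$, which also shows that $F$ is quantumly advantageous.

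For bias zero, take $F=(u(x_1),\dots,u(x_N))$. A positive bias would give lists of some constant size $\ell$. If $2^m>\ell$, their projections onto the first $m$ coordinates omit a string. Fixing the other inputs by averaging again contradicts Lemma 14. ∎

Lemma 8 and Theorems 13 and 15 prove Theorem 1.

## Appendix C: Learning algorithms and their optimality

We say that a learner *reaches* bias $b$ if, for all $N,\mu,\epsilon$, it uses $\mathrm{poly}(N/\mu\epsilon)$ time, samples, and advice, and outputs a classical circuit with expected bias at least $b-\epsilon$. The secret is uniform, and the same learner must work for every filter of rate at least $\mu$.

**Theorem 16 (Learners).**

*(i) If $f\in\mathsf{HeurFBQP}$, a learner that evaluates $f$ quantumly on its training inputs reaches $\beta(f)$.*

*(ii) If $D=O(\log N)$, a classical learner reaches $\beta(f)$.*

*(iii) If $\beta(f)>\rho_{j+1}$, a classical learner reaches $4^{-j}$.*

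*Proof.* We may assume that $\beta=\beta(f)>0$, so $f$ is $\beta$-listable. In (i) and (ii), the advice is the circuit $H$ of Lemma 9, with error parameter $\epsilon/2$.

(i) Compute the features of $M$ samples, with total failure probability at most $\epsilon/8$. Choose $\tilde s$ uniformly among the solutions of the resulting linear system, and output $H(\cdot,\tilde s,r)$ for a random $r$.

With exact features, $\tilde s-s$ is uniform in their annihilator. Thus $\tilde s$ is uniform and independent of the test input, and the expected bias against $c_{\tilde s}$ is at least $\beta-\epsilon/2$. By Lemma 7, $c_{\tilde s}$ and $c_s$ differ on the test input with probability at most $D/(M+1)$. Taking $M\ge8D/\epsilon$ suffices.

(ii) There are polynomially many circuits $H(\cdot,\sigma,r)$, and they include those with $\sigma=s$. Select the one with the best empirical accuracy, and apply Hoeffding's inequality.

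(iii) A correct list has at most $\ell=\lfloor\beta^{-2}\rfloor$ points, and we truncate all lists to this size. By Lemma 8, a correct list contains no $2j+2$ affinely independent points. Its affine dimension is therefore at most $2j$, so a uniform parity is constant on it with probability at least $4^{-j}$.

For an input $x$ and a label $c$, define the polynomial

$$
P_{x,c}(\sigma)=\prod_{v\in L_x}(\sigma\cdot v+c)
$$

over $\mathbb F_2$. These polynomials lie in a space of dimension at most $(D+1)^\ell$. The learner draws $M=\lceil4(D+1)^\ell/\epsilon\rceil$ samples and computes the span $V$ of their polynomials. On a new input, its hypothesis outputs $c$ if $P_{x,c}\in V$ and $P_{x,c+1}\notin V$. If neither label qualifies, it outputs a random bit chosen at training time.

Use lists with error $\mu\epsilon/(4(M+1))$. By Lemma 7, except with probability $\epsilon/2$, all $M+1$ lists are correct and the polynomial of the true test label lies in $V$. On this event the output is either correct or the random bit, and every polynomial in $V$ vanishes at $s$.

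If in addition $s\cdot v$ is constant on $L_x$, the polynomial of the false label equals 1 at $s$. It then lies outside $V$, and the output is correct. The bias is thus at least $4^{-j}-\epsilon$. ∎

For the lower bound, the LPN assumption is the following. For every constant $p\in(0,1)$, polynomial-size circuits have negligible advantage in distinguishing polynomially many samples $(z,z\cdot s'+e)$ from uniform. Here the fixed secret $s'$ and each $z$ are uniform in $\mathbb F_2^N$, and each $e$ is Bernoulli with parameter $p$.

**Theorem 17 (Optimality).** *Assume LPN, and let $u\in\mathsf{HeurFBQP}$ be a Boolean function with which all polynomial-size circuits have negligible correlation. For every $j\ge1$, there is a quantumly advantageous $F$ with $\beta(F)=\rho_j$ on which all polynomial-size classical learners have bias at most $4^{-j}+o(1)$, even without a filter.*

*Proof.* Use (6) with $z\in\mathbb F_2^N$ and an affinely independent list $L$ of size $2j+1$. Then $\beta(F)=\rho_j$. Write the secret as $(s',s'')$.

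By a hybrid argument, replacing every value of $u$ in the training and test labels by an independent uniform bit changes the bias negligibly. Each label becomes $z\cdot s'+\pi(y)\cdot s''$, with a fresh uniform $y$. Unless $s''$ is constant on $L$, the second term is noise whose rate is one of finitely many constants in $(0,1)$. By LPN, all labels, including the test label, are then indistinguishable from independent uniform bits. The remaining choices of $s''$ have probability $4^{-j}$. ∎

## Appendix D: Classical identification of the parameter

**Definition 18 (Identifiability).** The function $f$ is *classically identifiable* if there is a constant $k$ with the following property. For all $N,\mu,\epsilon$ and every filter $w$ of rate at least $\mu$, there is a randomized circuit of size $(N/\mu\epsilon)^k$, which may depend on $w$. For every $s$, given samples from $\mathcal D_w$ labeled by $c_s$, this circuit outputs with probability at least $2/3$ a vector $\tilde s$ with $\Pr_{\mathcal D_w}[c_{\tilde s}\ne c_s]\le\epsilon$.

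For $f\in\mathsf{HeurFBQP}$, a quantum learner accomplishes this by Gaussian elimination, as follows from Lemma 7 and Markov's inequality.

**Theorem 19 (Identification).** *The function $f$ is classically identifiable if and only if it is heuristically solvable to output $C(x)$ with $f(x)\in\{0,C(x)\}$.*

*Proof.* We first extract $C$ from the learners and then build a learner from $C$.

*From learners to $C$.* Fix $N$, $\mu$, a vector $a\in\mathbb F_2^D$, and a coordinate $i$. Let $E=\{x:a\cdot f(x)=1\}$, and let $w$ be any filter of rate at least $\mu$ supported on $E$. Under $\mathcal D_w$, the concepts $c_{e_i}$ and $c_{e_i+a}$ are complementary.

Run the learner for $w$ with $\epsilon=1/8$. It uses at most $M=(8N/\mu)^k$ samples. Draw a fresh $x'\sim\mathcal D_w$, and accept if $\tilde s\cdot f(x')=f(x')_i$. With the labels of $c_{e_i}$, this test accepts with probability at least $\frac23\cdot\frac78=\frac7{12}$. With all labels flipped, it accepts with probability at most $\frac5{12}$.

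Flip the labels one at a time. Some position accounts for a drop of at least $1/(6M)$. By averaging, fix the other labeled samples, the coins, and the vector $f(x')$. This leaves a polynomial-size classical circuit $G(x,c)\in\{0,1\}$ acting on the remaining sample. The function $h(x)=G(x,0)-G(x,1)$ satisfies

$$
\mathbb E_{\mathcal D_w}(-1)^{f(x)_i}h(x)\ge\frac1{6M}.
$$

Apply Lemma 10 to the functions $(-1)^{f(x)_i}h(x)$. The sign of a sum of polynomially many such $h$ then gives $f(x)_i$ on $E$, outside a set of $\mathcal D$-measure $\mu$. Doing this for every $i$ yields a circuit $C_a$ with

$$
\Pr_{\mathcal D}\big[a\cdot f(x)=1,\ C_a(x)\ne f(x)\big]\le D\mu. \tag{7}
$$

Let $W$ be the set of vectors of Hamming weight one or two. Call $v\ne0$ *consistent* at $x$ if $C_a(x)=v$ for every $a\in W$ with $a\cdot v=1$.

Any two nonzero vectors both have inner product 1 with some $a\in W$. Indeed, use one coordinate in both supports if there is one, and otherwise one coordinate from each support. Hence at most one vector is consistent at $x$.

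By (7), outside a set of measure $D^3\mu$, a nonzero $f(x)$ is consistent and appears among $C_{e_1}(x),\dots,C_{e_D}(x)$. Let $C$ test these candidates and return the consistent one, or zero if there is none. Rescaling $\mu$ completes this direction.

*From $C$ to a learner.* Put $R=\lceil20D/\epsilon\rceil$ and $M=20RD$, and take $C$ with error $\mu/(20M)$. For now, give the learner the features $y_1,\dots,y_R$ of $R$ independent draws from $\mathcal D_w$.

The learner draws $M$ samples and lets $U$ be the span of the vectors $C(x)$ over the samples labeled 1. It outputs any solution of

$$
\tilde s\cdot C(x)=1\ \text{ for each sample } x \text{ labeled }1,\qquad \tilde s\cdot y_r=0\ \text{ for each }y_r\notin U .
$$

For a fixed $s$, each of the following events has probability at most $1/20$.

1. The circuit $C$ errs on some sample.
2. Some $y_r$ with $s\cdot y_r=1$ lies outside the span of the features of the samples labeled 1. This follows from Lemma 7 applied to the vectors $c_s(x)f(x)$, and a union bound over $r$.
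3. More than an $\epsilon$ fraction of $\mathcal D_w$ has features outside the span of the $y_r$. This follows from Lemma 7 and Markov's inequality.

Suppose that none of them occurs. A sample labeled 1 has $f(x)\ne0$, so $C(x)=f(x)$, and therefore $s$ solves the system. Every solution agrees with $s$ on $U$ and on each $y_r\notin U$, hence on the span of all the $y_r$. Its error is thus at most $\epsilon$.

The success probability is at least $17/20$ for each $s$. By Hoeffding's inequality and a union bound over the $2^D$ secrets, there are $O(D)$ tuples $(y_1,\dots,y_R)$ such that a uniformly chosen one gives success probability at least $2/3$ for every $s$. Hardwiring these tuples gives the required circuit. ∎
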